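# An $H_{n/2}$ versus $O((\log\log n)^2)$ Dichotomy for the Price of Stability of Design Games on Binary Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

In the design game on a binary matroid, each of $n$ players buys elements that span her target element, and the users of an element split its cost equally. Undirected network design games are the case of graphic matroids. We observe that the $H_{n/2}+o(1)$ upper bound on their price of stability, due to Mamageishvili, Mihalák and Montemezzani, holds for all binary matroids, and we prove that there it is tight up to an additive $o(1)$. Our main result is that excluding any fixed binary matroid as a minor lowers the price of stability to $O((\log\log n)^2)$, with a constant that depends on the excluded minor. Such a bound was recently obtained for graphs. Hence every minor-closed class of binary matroids has price of stability either $H_{n/2}+o(1)$ or $O((\log\log n)^2)$, and only the class of all binary matroids is of the first kind. Both upper bounds hold for every global minimizer of the potential function.

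## 1 Introduction

In the network design game of Anshelevich et al. [2], $n$ players connect their terminals by paths and share the cost of each edge equally. The *price of stability* compares the cheapest Nash equilibrium with the cheapest network. It never exceeds the harmonic number $H_n$, and directed graphs come arbitrarily close to this value.

Much work has gone into understanding why undirected graphs behave better. Li [11] proved a sublogarithmic bound for a common target, and Bilò, Flammini and Moscardelli [4] proved a constant bound for broadcast games. For arbitrary terminal pairs, Bilò et al. [3] gave a lower bound of $348/155$, and Disser et al. [6] gave the first upper bound below $H_n$. Mamageishvili, Mihalák and Montemezzani [13] improved it to $H_{n/2}+o(1)$. This stood until December 2026, when Mamageishvili [12] proved the bound $O((\log\log n)^2)$.

We ask which property of undirected graphs is responsible for these bounds. The proof in [13] suggests a candidate. It compares an equilibrium $N$ with an optimum $O$ by sending player $j$ through the optimal forest to the equilibrium path of player $i$. Its case analysis can be replaced by one formula: player $j$ uses $O_j+O_i+N_i$, with edge sets added modulo 2. The argument therefore needs only that the strategies are solutions of linear systems over $\mathbb F_2$ with a common matrix.

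This leads to the design game on a binary matroid, in which every player must span a target vector. The underlying optimization problem is known as Space Cover [7]. We prove the following dichotomy for a minor-closed class $\mathcal M$ of binary matroids.

- If $\mathcal M$ contains all binary matroids, its price of stability is $H_{n/2}+o(1)$ (Theorem 3.1).
- Otherwise its price of stability is $O((\log\log n)^2)$, with a constant depending on $\mathcal M$ (Theorem 4.1).

Thus the bound of [13], including its saving of $\ln 2$ over $H_n$, is exactly what linearity gives. The exponential improvement of [12] needs only one further property, namely that some minor is excluded. It holds, for example, for cographic matroids, for regular matroids, and for binary matroids with no Fano minor, and it does not depend on the size of the matroid. For graphs themselves we recover the order of [12] and do not improve it.

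For the upper bound we reroute all players through the equilibrium strategies of a few of them. This scheme, and the recursion over load thresholds that turns it into a cost bound, are taken from [12]. There the routes come from the flow-cut gap of undirected graphs. We obtain them instead from a girth bound: a dense binary matroid with an excluded minor has a circuit of logarithmic size.

Nelson and van Zwam [14] proved such a girth bound for highly connected matroids, under a weaker density assumption than ours. Their proof is conditional on a structure theorem announced by Geelen, Gerards and Whittle [8]. We do not assume that theorem, and most of our work is a direct proof of the bound we need. One step uses the connection between growth rates and set systems found by Davies et al. [5].

## 2 Preliminaries

**Binary matroids.** We follow [15]. A binary matroid $M$ is a finite family of vectors over $\mathbb F_2$, called elements, with rank function $r$. Sets are added by symmetric difference.

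A *cycle* is a set of elements with sum zero, a *circuit* is a minimal nonempty cycle, and a *cocycle* is a set that meets every cycle evenly. The cycles form a space $Z(M)$, whose dimension is the *nullity*. Deleting $e$ keeps the cycles that avoid $e$. Contracting $e$ removes $e$ from every cycle, which amounts to taking all vectors modulo $e$. Every minor can be written as $M/C\setminus D$ with $C$ independent and $E(M)\setminus D$ spanning.

The dual $M^*$ exchanges cycles and cocycles. For a graph $G$, the cycles of $M(G)$ are the edge sets with all degrees even, and the cycles of $M^*(G)$ are the cuts.

The connectivity function
$$\lambda(A)=r(A)+r(\bar A)-r(M)=\dim Z(M/\bar A)-\dim Z(M|A),\qquad \bar A=E(M)\setminus A,$$
is symmetric, submodular and invariant under duality. Deleting or contracting one element lowers it by $0$ or $1$.

Let $\mathcal M_d$ be the class of binary matroids with no minor isomorphic to the projective geometry $\mathbb F_2^d\setminus\{0\}$. Every binary matroid is a minor of a projective geometry, so every proper minor-closed class lies in some $\mathcal M_d$. Besides Ramsey's theorem and Chernoff's bound, we use three known facts.

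- **(F1)** (Geelen and Whittle [9].) For every $s$ there is $\kappa_s\ge1$ such that every simple binary matroid $M$ with no $M(K_s)$-minor has at most $\kappa_s r(M)$ elements.
- **(F2)** (Tutte's linking theorem, see [15].) The *connectivity between* disjoint sets $K,K'$ is the minimum of $\lambda(A)$ over $K\subseteq A\subseteq E(M)\setminus K'$. For every $e\notin K\cup K'$, it is preserved by deleting $e$ or by contracting $e$.
- **(F3)** In a member of $\mathcal M_d$, a set of rank $j$ contains at most $(j+1)^d$ distinct vectors.

For (F3), write the set in a basis chosen from it. No $d$ coordinates are shattered, since contracting the other basis elements would give the excluded minor. The Sauer–Shelah lemma [16] now applies.

**The game.** A *design game* consists of a binary matroid, target elements $t_1,\dots,t_n$, and costs $c_e\ge0$ on the remaining elements, which span all targets. A *strategy* of player $i$ is a minimal set of non-target elements with sum $t_i$. Every set of non-target elements with sum $t_i$ contains a strategy. An undirected network design game is obtained from a graph by adding one target edge between the terminals of each player.

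For a profile $P$, let $k_e(P)$ be the number of users of $e$ and let $E(P)$ be the set of used elements. Write $c(F)=\sum_{e\in F}c_e$. Player $i$ pays $\mathrm{cost}_i(P)=\sum_{e\in P_i}c_e/k_e(P)$, and the social cost is $\mathrm{cost}(P)=c(E(P))$. The function
$$\Phi(P)=\sum_e c_eH_{k_e(P)}$$
is an exact potential, so its minimizers are Nash equilibria.

We extend $H$ to real $x\ge0$ by $H_x=\sum_{j\ge1}(\frac1j-\frac1{j+x})$. This function is increasing, concave and subadditive, and its derivative is at most $1/x$. Also $H_{n/2}=H_n-\ln2+O(1/n)$.

Throughout, $N$ is a global minimizer of $\Phi$, we write $k_e=k_e(N)$, and $O$ is a profile of minimum social cost. By passing to a basis of $E(O)$, we may assume that $E(O)$ is independent. If $\mathrm{cost}(O)=0$ then $\mathrm{cost}(N)=0$. We ignore this case, and in upper bounds we scale the costs so that $\mathrm{cost}(O)=1$.

For a class $\mathcal M$, let $\mathrm{PoS}_{\mathcal M}(n)$ be the supremum, over $n$-player games on its members, of the cost of the cheapest pure Nash equilibrium divided by $\mathrm{cost}(O)$. The *potential-optimal price of anarchy* $\mathrm{POPoA}_{\mathcal M}(n)$ of Kawase and Makino [10] is the supremum of $\mathrm{cost}(N)/\mathrm{cost}(O)$. It is at least $\mathrm{PoS}_{\mathcal M}(n)$.

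## 3 The $H_{n/2}$ bound is tight for binary matroids

**Theorem 3.1.** *For the class $\mathcal M$ of all binary matroids and $n\ge2$,*
$$H_n-\ln2\le \mathrm{PoS}_{\mathcal M}(n)\le \mathrm{POPoA}_{\mathcal M}(n)\le H_{n/2}+O(1/\log n).$$

The upper bound is the argument of [13] in algebraic form. The lower bound follows the pattern of the directed example in [2], in which the players leave a shared resource one at a time. The new difficulty is that each player can use the private alternatives of the others.

*Proof of the upper bound.* Let $S^i$ be a profile in which each player $j$ uses a strategy inside $O_j+O_i+N_i$. Put $l_e=k_e(O)$. An element outside $N_i$ has at most $n-l_e$ users in $S^i$ if it lies in $O_i$, and at most $l_e$ users otherwise. Summing $\Phi(N)\le\Phi(S^i)$ over $i$ gives
$$n\Phi(N)\le H_n\sum_e c_ek_e+\sum_{e\in E(O)}c_e\big(l_eH_{n-l_e}+(n-l_e)H_{l_e}\big).$$
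By concavity, the last bracket is at most $nH_{2l_e(n-l_e)/n}\le nH_{n/2}$. Add $x=(n-H_n)/(H_n-1)$ times the inequality $\Phi(N)\le\Phi(O)\le H_n$. This yields
$$\sum_{e\in E(N)}c_e\big((n+x)H_{k_e}-k_eH_n\big)\le nH_{n/2}+xH_n .$$
The coefficient on the left is concave in $k_e$, and it equals $n+x-H_n$ at both $k_e=1$ and $k_e=n$. Hence
$$\mathrm{cost}(N)\le\frac{nH_{n/2}+xH_n}{n+x-H_n}=H_{n/2}+O(1/\log n).\qquad\square$$

*Proof of the lower bound.* Take linearly independent elements $g_x$, $x\in\mathbb F_2^n$, each of cost $2^{-n}$. Let $t_i=\sum_{x:x_i=1}g_x$. Add an element $p_i$ parallel to $t_i$, of cost $(1-\epsilon)\pi_i$, where $0<\epsilon<1$ and
$$\pi_i=\frac{1-2^{-i}}i=\int_{1/2}^1z^{i-1}\,dz .$$
The numbers $\pi_i$ decrease, and the optimum costs at most $1$.

Every strategy of player $i$ has the form
$$\{p_j:j\in I\}\cup\{g_x:f_i(x)=1\},\qquad f_i(x)=x_i+\sum_{j\in I}x_j .$$
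By minimality, either the strategy is $\{p_i\}$ or $i\notin I$. Call the player *active* in the second case. Suppose that some equilibrium has $k\ge1$ active players.

If $i$ is active and $p_i$ has $u\ge1$ users, then each of these users $j$ satisfies
$$\mathrm{cost}_i\le\frac{c_{p_i}}{u+1}<\frac{c_{p_i}}u\le \mathrm{cost}_j .$$
Order the active players by their costs. The coefficients of their forms $f_j$ at the active coordinates then form a triangular matrix with unit diagonal. So these $k$ forms are linearly independent, and at a uniformly random $x$ they are independent uniform bits.

The used elements $g_x$ therefore cost $1-2^{-k}$ in total, and by symmetry each active player pays $\pi_k$ for them. Some active player has index $i\ge k$, and she gains by switching to $\{p_i\}$. This is a contradiction.

Thus every player $i$ uses $\{p_i\}$ in the only equilibrium. Its cost is $(1-\epsilon)\sum_i\pi_i\ge(1-\epsilon)(H_n-\ln2)$. Let $\epsilon\to0$. $\square$

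## 4 The $O((\log\log n)^2)$ upper bound

We now state our main result.

**Theorem 4.1.** *For every proper minor-closed class $\mathcal M$ of binary matroids,*
$$\mathrm{PoS}_{\mathcal M}(n)\le \mathrm{POPoA}_{\mathcal M}(n)=O((\log\log n)^2),$$
*where the constant depends only on $\mathcal M$.*

From now on we fix $d$ with $\mathcal M\subseteq\mathcal M_d$. All constants may depend on $d$, the number $n$ is sufficiently large, and $L=\log_2n$. The excluded minor enters only through the following lemma, which we prove in Section 5.

**Lemma 4.2.** *There is a constant $C\geq 1$ such that every $M\in\mathcal M_d$ with at most $n$ elements and with no circuit of size at most $3L$ has at most $L^Cr(M)$ elements.*

We first use it to select a few players through whom everybody can be rerouted. The selection resembles the greedy spanner of [1]. We then compare the rerouted profile with $N$. Put $\mu=L^{C+4}$.

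**Lemma 4.3.** *Let $m\ge1$, and let the players have nonnegative weights $w_i$ of total at most $1$. There are a set $I$ of players and sets $I_1,\dots,I_n\subseteq I$ such that, with $R_j=O_j+\sum_{i\in I_j}O_i$,*
$$w(I)\le\mu/m,\qquad \sum_jw(I_j)\le\mu,\qquad \sum_jc(R_j)\le\mu m .$$

*Proof.* Round each weight up to the next power of two that is at least $1/n$. The total is now at most $4$, and there are at most $L+1$ groups of equal weight. We treat each group separately. Let it have $g$ players. If $g\le m$, select nobody and set $I_j=\emptyset$. The group then contributes at most $m$ to the third sum.

Otherwise let $s=\lceil g/m\rceil\le2g/m$. Form a set $B$ by drawing $s$ elements of $E(O)$ independently, with probabilities $c_e$. A subset of $E(O)$ of cost greater than $3L^2/s$ is missed with probability less than $n^{-3L}$. There are at most $n^{3L}$ nonempty sets of at most $3L$ players. So we can fix $B$ such that every sum of at most $3L$ sets $O_i$ that avoids $B$ costs at most $3L^2/s$.

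Contract $E(O)\setminus B$. Each target $t_j$ is now represented by $O_j\cap B$, so the targets have rank at most $s$. Select a maximal set of players of the group whose targets contain no circuit of size at most $3L$. By Lemma 4.2 it has at most $L^Cs$ members, so its weight is at most $8L^C/m$.

For a selected player put $I_j=\{j\}$. The target of any other player $j$ of the group forms a circuit of size at most $3L$ with the targets of a set $I_j$ of selected players. In both cases $R_j$ avoids $B$. So the group contributes at most $12L$ to the second sum and at most $3L^2m$ to the third. Summing over the groups proves the lemma. $\square$

Let $W(\theta)$ be the total cost of the elements with $k_e>\theta$, and put $\Lambda=2+2\ln(4\mu^2H_n)=O(\log\log n)$.

**Lemma 4.4.** *For every $\theta\ge1$,*
$$\sum_{e:\,k_e\le\theta}c_eH_{k_e}\le2\ln\theta+\Lambda\,(1+W(\theta)).$$

*Proof.* Split $E(N)$ into $F=\{e:1\le k_e\le\theta\}$ and $F'=\{e:k_e>\theta\}$. Define
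$$w_i=\frac1{2c(F)}\sum_{e\in F\cap N_i}\frac{c_e}{k_e}+\frac1{2c(F')}\sum_{e\in F'\cap N_i}\frac{c_e}{k_e},$$
omitting a term whose denominator is zero. These weights have total at most $1$. Apply Lemma 4.3 with $m=4\mu\theta H_n$, and let player $j$ use a strategy inside $R_j+\sum_{i\in I_j}N_i$.

Let $a_e$ count the players $j$ with $e\in R_j$, and let $b_e$ count those with $e\in\bigcup_{i\in I_j}N_i$. The new load of $e$ is at most $a_e+b_e$. Hence
$$\Phi(N)\le\sum_{e\in E(O)}c_eH_{a_e}+\sum_{e\in F}c_eH_{b_e}+\sum_{e\in F'}c_eH_{b_e}.$$

By Jensen's inequality the first sum is at most $H_{\mu m}\le\ln\theta+\Lambda/2$. The second is at most
$$H_n\sum_{i\in I}c(F\cap N_i)\le 2\theta H_n\,c(F)\,w(I)\le c(F)/2 .$$
For the third sum we have $\sum_{F'}c_eb_e/k_e\le2c(F')\sum_jw(I_j)\le2\mu\, c(F')$. Since $H_b-H_k\le\ln(1+b/k)$, Jensen's inequality gives
$$\sum_{e\in F'}c_e(H_{b_e}-H_{k_e})\le c(F')\ln(1+2\mu)\le\Lambda W(\theta)/2 .$$
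Combine the three bounds and use $H_k-\frac12\ge\frac12H_k$ for $k\ge1$. $\square$

*Proof of Theorem 4.1.* Let $\theta_j=\exp(2^j\Lambda)$ and $W_j=W(\theta_j)$. An element with $k_e>\theta_{j-1}$ has $H_{k_e}\ge2^{j-1}\Lambda$. So for $j\ge1$, Lemma 4.4 at $\theta_j$ gives
$$W_{j-1}\le(1+2^{1-j})W_j+5 .$$
We have $W_j=0$ for $j=\lceil\log_2L\rceil$, and $\prod_{j\ge1}(1+2^{1-j})<8$. Therefore $W_0\le40\lceil\log_2L\rceil$. Lemma 4.4 at $\theta_0$ now gives
$$\mathrm{cost}(N)\le W_0+2\Lambda+\Lambda(1+W_0)=O((\log\log n)^2).\qquad\square$$

## 5 Short circuits in dense matroids

It remains to prove Lemma 4.2. In this section $n$ is only an upper bound on the number of elements.

The proof has three parts. We first pass to a dense restriction with no large minor $M^*(K_s)$. Such a restriction has a basis of small cocycles, which play the role of the vertex stars of a graph. Next we exclude a configuration in which the elements have three essentially different "ends". Finally, we view the elements with at most two ends as edges of a dense graph and find a short cycle in it.

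A *series class* is a maximal set of elements that lie in exactly the same cycles, and in at least one. Call a matroid *$\kappa$-thin* if each of its minors of nullity $\nu$ has at most $\kappa\nu$ series classes. Applying (F1) to simplified duals shows that a binary matroid with no $M^*(K_s)$-minor is $\kappa_s$-thin.

### 5.1 Passing to a thin restriction

**Lemma 5.1.** *There is a constant $m\geq 1$ with the following property. Let $M$ be a binary matroid on $K\sqcup K'$ with $M|K=M(G)$ and $M/K=M^*(G')$, where $G$ and $G'$ are complete bipartite graphs with sides of size at least $m$. If $\lambda(K)\ge m$, then $M\notin\mathcal M_d$.*

*Proof.* Put $h=2^d$, $t=h^2+h+1$ and $m=2t(t+2)+1$. It suffices to find a minor represented by $[I\mid A]$ for an arbitrary $h\times h$ matrix $A$.

For $U\subseteq V(G')$, the cut $\delta(U)$ extends to a cycle of $M$ by a subset of $K$, which is unique up to a cycle of $M(G)$. The set $T(U)$ of vertices of odd degree in this subset is thus a linear function of $U$. For $W\subseteq V(G)$ put $\langle W,U\rangle=|W\cap T(U)|\bmod2$. This bilinear form has rank $\dim Z(M/K)-\dim Z(M|K')\ge m$.

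Fix disjoint edges $\omega_0,\dots,\omega_h$ of $G$ and $\upsilon_0,\dots,\upsilon_h$ of $G'$, viewed as vertex sets. One pair at a time, we choose further sets $W_{ij}\subseteq V(G)$ and $U_{ij}\subseteq V(G')$, for $1\le i,j\le h$, of size at most $t+1$ and with $\langle W_{ij},U_{ij}\rangle=1$. Each new set must be disjoint from all earlier sets in its own graph and orthogonal to all earlier sets in the other graph, including the fixed edges.

In each graph, the last two conditions define a subspace of codimension at most $t(t+2)$. It is spanned by its minimal nonempty members. These have size at most $t+1$, because there are at most $t$ orthogonality conditions. Since $m>2t(t+2)$, the form does not vanish on the two subspaces, so the next pair exists.

For $i,j\ge1$ let
$$U_j=\upsilon_j\cup\bigcup_iU_{ij},\qquad W_i=\omega_i\cup\bigcup\{W_{ij}:\langle\omega_i,\upsilon_j\rangle\ne A_{ij}\}.$$
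Then $\langle W_i,U_j\rangle=A_{ij}$. Let $W_0$ and $U_0$ consist of the remaining vertices. Each of these sets meets both sides of its graph, so it induces a connected subgraph.

In $K$, contract the edges inside the sets $W_i$, keep one edge $e_i$ between $W_i$ and $W_0$ for each $i\ge1$, and delete the rest. In $K'$, delete the edges inside the sets $U_j$, keep one edge $f_j$ between $U_j$ and $U_0$ for each $j\ge1$, and contract the rest.

The cycles of this minor come from the cuts $\delta(\bigcup_{j\in J}U_j)$ with $J\subseteq\{1,\dots,h\}$. Such a cycle contains $f_j$ exactly when $j\in J$, and it contains $e_i$ exactly when $\sum_{j\in J}A_{ij}=1$. These are the cycles of $[I\mid A]$. $\square$

The next proof uses Mader's device of a minimal dense subset, and a standard uncrossing argument from matroid connectivity.

**Lemma 5.2.** *There are constants $\kappa\ge1$ and $D_0$ such that every nonempty simple $M\in\mathcal M_d$ with $|E(M)|\ge D\,r(M)$, where $D\ge D_0$, has a nonempty $\kappa$-thin restriction $M|X$ with $|X|\ge D\,r(X)/(m+1)$.*

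*Proof.* Put $b=2^m$, and choose $s$, $s'$ and $D_0$ sufficiently large, in this order. Let $X$ be a minimal set with $r(X)>m$ and $|X|\ge D(r(X)-m)$. The whole ground set has both properties, so $X$ exists, and it has the claimed size.

Every set of at least $b$ elements has rank above $m$. So if $X=A\sqcup B$ with $|A|,|B|\ge b$, minimality gives
$$D(r(X)-m)\le|A|+|B|<D(r(A)+r(B)-2m).$$
Replace $M$ by $M|X$. Then
$$\lambda(A)\ge m\quad\text{whenever } |A|,|\bar A|\ge b. \tag{1}$$
It suffices to show that $M$ has no $M^*(K_{s'})$-minor. Suppose that it has one.

*Step 1: a clique and a dual clique in one minor.* Write $M^*(K_{s'})=(M/C_0)|K_0$, where $K_0$ spans $M/C_0$. Modulo $C_0$, the elements outside $K_0$ take at most $2^{|K_0|}$ values. Let $F$ consist of $C_0$ and the elements outside $K_0$ that have the most frequent value. Since $D_0$ is large, $|F|>\kappa_sr(M)$. By (F1), $M|F$ has a minor $M(K_s)$ on a set $K$. It is obtained by contracting a set $C_1$ such that $C_1\cup K$ spans $F$.

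The cycle space of $(M/F)|K_0$ is spanned by the cuts of $K_{s'}$ and at most one further set. By Ramsey's theorem, this set contains all or none of the edges of some subgraph $K_{s,s}$. In both cases it meets the subgraph in a cut. Contracting the other elements of $K_0$ therefore gives $M^*(K_{s,s})$. So $M/F$ has a minor $M^*(K_s)$ on a set $K'$, obtained by contracting a set $C_2$ that is independent in $M/F$.

The minor $M'=(M/(C_1\cup C_2))|(K\cup K')$ satisfies $M'|K=M(K_s)$ and $M'/K=M^*(K_s)$.

*Step 2: keeping them connected.* Call a set $A$ *separating* if $|A\cap K|\ge b$ and $|K'\setminus A|\ge b$. By (1), all separating sets have $\lambda\ge m$. Perform the deletions and contractions that lead to $M'$, one at a time, as long as some remaining operation preserves this property. Let $M_1$ be the result. We claim that
$$Z(M_1|K)\text{ and }Z(M_1^*|K')\text{ are subspaces of }Z(M(K_s))\text{ of codimension at most }m+2b. \tag{2}$$

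This is clear if $M_1=M'$. Otherwise call a separating set of $M_1$ *tight* if $\lambda=m$. Let $A$ be tight. A graph or its complement is connected, so one of $A\cap K$ and $K\setminus A$ spans $M(K_s)$. The other then has rank at most $m$ in $M(K_s)$, and thus fewer than $b$ elements. Hence $|K\setminus A|<b$. Dually, $|K'\cap A|<b$. Since $s$ is large, the intersection and the union of two tight sets are separating. By submodularity they are tight.

Let $e\notin K\cup K'$ be an element of $M_1$. Its prescribed removal creates a separating set $A$ with $\lambda(A)<m$, so both $A$ and $A\cup\{e\}$ are tight in $M_1$. The intersection of all tight sets therefore lies in $K\cup K'$. It is tight and differs from $K$ in fewer than $2b$ elements, so $\lambda_{M_1}(K)\le m+2b$. The union of all tight sets gives $\lambda_{M_1}(K')\le m+2b$ in the same way. Now (2) follows from $Z(M_1|K)\subseteq Z(M'|K)\subseteq Z(M_1/\bar K)$ and the dual inclusions.

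*Step 3: linking.* By (2), the cycles of $M_1|K$ are the even subgraphs that meet each of at most $m+2b$ fixed edge sets evenly. By Ramsey's theorem there is a subgraph $K_{b,b}$ that is contained in, or disjoint from, each of these sets. Its even subgraphs have an even number of edges, so the restriction of $M_1$ to it is $M(K_{b,b})$. The same argument applies to $M_1^*|K'$. Rename these two edge sets $K$ and $K'$. The connectivity between them is at least $m$.

We remove the other elements while preserving this connectivity, the restriction to $K$, and the restriction of the dual to $K'$. An element $e$ cannot lie both in the span of $K$ and in the dual span of $K'$, since a cycle and a cocycle would then meet only in $e$. In the first case we delete $e$. This preserves the connectivity, because $\lambda(A)$ after the deletion equals $\lambda(A\cup\{e\})$ before it, for $A\supseteq K$. In the second case we contract $e$, by duality. In the remaining case both operations preserve the two restrictions, and we choose one by (F2).

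The final minor contradicts Lemma 5.1. $\square$

### 5.2 Excluding three ends

Fix $\kappa$ from Lemma 5.2. Three partitions $\mathcal A,\mathcal B,\mathcal C$ of a set are *transversal* if any two parts from different partitions share at most one element. Write $\rho(M)=r(M)/|E(M)|$.

**Lemma 5.3.** *There is a constant $C'\ge 1$ such that, with $\Delta=L^{C'}$, no nonempty $\kappa$-thin $M\in\mathcal M_d$ with at most $n$ elements has all of the following properties:*

- *its ground set has transversal partitions $\mathcal A,\mathcal B,\mathcal C$ into cocycles;*
- *all parts of $\mathcal B$ and $\mathcal C$ have size at most $\Delta$;*
- *$\rho(M)\Delta\le L^9$.*

We will view $\mathcal B\cup\mathcal C$ as the vertex set of a graph and $\mathcal A$ as a coloring of its edges. We first need to make the rank much smaller than the number of vertices. The next lemma does this for one side of the graph. For $J\ge1$ put $P(J)=2^{11}(16J+1)^d$.

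**Lemma 5.4.** *Let $M\in\mathcal M_d$ have positive rank and ground set $Y$, with $|Y|\le n$. Let $\mathcal A,\mathcal B,\mathcal C$ be transversal partitions of $Y$, where the parts of $\mathcal B$ and $\mathcal C$ have size at most $\beta$ and $\gamma$, respectively. Let $J\ge\max(1,\rho(M)\beta)$ and $P=P(J)$, and assume $|\mathcal B|\le|Y|/P$. Let $T\le n$ be a positive integer with $\beta/T^2\ge L^2$ and $\gamma/T\ge L^2$. Then there are disjoint sets $Y',S\subseteq Y$ such that:*

1. *$|Y'|\ge|Y|/(PT^2)$, and $M'=(M/S)|Y'$ satisfies $\rho(M')\le PT\rho(M)$;*
2. *each part of $\mathcal B$ contains at most $\beta/T^2$ elements of $Y'$, and each part of $\mathcal C$ at most $\gamma/T$;*
3. *a part that meets $Y'$ contains exactly one element of $S$ if it belongs to $\mathcal B$, and none if it belongs to $\mathcal A$ or $\mathcal C$.*

*Proof.* Make the following independent random choices. Give each part of $\mathcal A$ and $\mathcal C$ a uniform label from $\{1,\dots,2T\}$, so that every element has two labels. Put each part of $\mathcal B$ into a family $\mathcal B_0$ with probability $1/2$. Choose $i$ uniformly from $\{T+1,\dots,2T\}$.

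Let $Y_l$ be the set of elements with both labels at most $l$, and let $F_l=Y_l\cap\bigcup\mathcal B_0$. By telescoping, $\eta=r(F_i)-r(F_{i-1})$ has expectation at most $r(M)/T$.

For $b\in\mathcal B$, let $j_b$ be the rank of $b\cap Y_i$ modulo $F_i\setminus b$. Submodularity gives $\sum_{b\in\mathcal B_0}j_b\le r(M)$. Since $j_b$ is independent of whether $b\in\mathcal B_0$, we also have $\mathbb E\sum_{b\notin\mathcal B_0}j_b\le r(M)$. So the parts $b\notin\mathcal B_0$ with $j_b>16J$ contain at most $r(M)\beta/(16J)\le|Y|/16$ elements in expectation. On the other hand, $\mathbb E|Y_i\setminus F_i|\ge|Y|/8$.

For each $b\notin\mathcal B_0$ that meets $Y_i$ and has $j_b\le16J$, take a largest subset of $b\cap Y_i$ whose elements are equal modulo $F_i$. Call its first element, in a fixed order, the *anchor* $e_b$. Call its other elements *candidates*. By (F3), the expected number of candidates is at least
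$$\frac{|Y|}{16(16J+1)^d}-|\mathcal B|\ge\frac{64|Y|}P .$$

Put a candidate into $Y'$ if both its labels equal $i$ and both labels of its anchor are below $i$. The candidates and anchors are determined by $i$, by $\mathcal B_0$, and by the set of parts with label at most $i$. Given these data, the four labels are independent and uniform on $\{1,\dots,i\}$, by transversality. So each candidate enters $Y'$ with probability at least $1/(16T^2)$.

By transversality and Chernoff's bound, the set of all elements with both labels equal to $i$ violates (2) with probability at most $2n\exp(-L^2/6)$. In that event replace $Y'$ by $\emptyset$. Since $P,T\le n$, we still have $\mathbb E|Y'|\ge2x$, where $x=|Y|/(PT^2)$. Hence some outcome satisfies
$$|Y'|\ge x+xT\eta/r(M).$$

Let $S$ consist of $F_{i-1}$ and the anchors of the parts that meet $Y'$. Every element of $S$ has both labels below $i$, and $Y'$ avoids the parts in $\mathcal B_0$. This gives (3). Each $y\in Y'$ equals its anchor modulo $F_i$, so $r(M')\le\eta$. This gives (1). $\square$

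*Proof of Lemma 5.3.* Put
$$J_1=L^9,\quad P_1=P(J_1),\quad J_2=P_1J_1,\quad P_2=P(J_2),\quad T=\lceil P_2J_2L^4\rceil,$$
and choose $C'$ so that $\Delta\ge2J_1P_1P_2T^4L^4$. Suppose that $M$ has the three properties. Disjoint nonempty cocycles are linearly independent, so each partition has at most $r(M)\le J_1|E(M)|/\Delta$ parts.

*Step 1: a colored graph.* Apply Lemma 5.4 with $J_1$ and $\beta=\gamma=\Delta$. The resulting minor $M'$ satisfies $\rho(M')\Delta/T\le J_2$. It has positive rank, since the parts of $\mathcal A$ still give cocycles. Apply the lemma to $M'$ with $J_2$, exchanging the roles of $\mathcal B$ and $\mathcal C$, with size bounds $\Delta/T$ and $\Delta/T^2$. Let $S$ be the union of the two contracted sets, and let $M_0=(M/S)|Y$ be the final minor. Then
$$|Y|\ge\frac{|E(M)|}{P_1P_2T^4},\qquad \rho(M_0)\le \frac{P_2J_2T^2}{\Delta}.$$

Let $G$ be the graph whose vertices are the parts of $\mathcal B$ and $\mathcal C$ that meet $Y$. Each $y\in Y$ is an edge joining its two parts, and it is colored by its part in $\mathcal A$. By transversality, $G$ is simple and properly colored. Its degrees are at most $\delta=\Delta/T^3$. With $R=r(M_0)$, the choice of parameters gives
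$$R\delta\le L^{-4}|Y|,\qquad |V(G)|\le L^{-4}|Y|. \tag{3}$$

Each color of $G$ is a cocycle of $M$ that avoids $S$. So each color class is a cocycle of $M_0$.

Each vertex $u$ is a cocycle of $M$ with exactly one element $e_u$ in $S$. A cycle of $M$ inside $Y\cup S$ therefore contains $e_u$ exactly when it has an odd number of edges at $u$. Deleting $e_u$ instead of contracting it shows the following.

> (∗) For every $U\subseteq V(G)$, the cycles of $M_0$ with even degree at all vertices of $U$ are exactly the cycles of a minor $M_U$ of $M$.

*Step 2: nearly independent colors.* Consider pairs $(D,X)$ of subsets of $Y$ with no color in common, and let
$$\Psi(D,X)=\sum_{a}r_{M_0/D}(X\cap a),$$
where $a$ runs over the colors. Since color classes are cocycles, $1\le\Psi(D,X)\le n$ whenever $X\neq\emptyset$. Among the pairs with $X\neq\emptyset$, fix one that minimizes
$$\ln\Psi(D,X)+2L\,|Y\setminus X|/|Y|,$$
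and write $\Psi=\Psi(D,X)$. Comparison with $(\emptyset,Y)$ gives $|X|\ge|Y|/2$. Every pair $(D',X')$ with $X'\subseteq X$ satisfies
$$\Psi-\Psi(D',X')\le2L\Psi\,|X\setminus X'|/|Y|. \tag{4}$$
This follows from minimality if $X'\neq\emptyset$, and from $|X|\ge|Y|/2$ otherwise.

Let $Q_a$ be a basis of $X\cap a$ in $M_0/D$. Choose each color independently with probability $\sigma=1/(32\kappa L)$. Let $X_0$ be the set of edges of $X$ with a chosen color, and let $Q$ be the union of the chosen sets $Q_a$. Put $q=|Q|$, and let $\nu$ be the nullity of $Q$ in $M_0/D$.

Let $\ell_a$ be the amount by which the rank of $X\cap a$ in $M_0/D$ drops when $X_0\setminus a$ is contracted. It is independent of whether $a$ is chosen. Apply (4) to $(D\cup X_0,X\setminus X_0)$ and take expectations. This gives $(1-\sigma)\sum_a\mathbb E\ell_a\le2L\sigma\Psi$.

By submodularity, $\nu$ is at most the sum of $\ell_a$ over the chosen colors. So $\mathbb E\nu\le4L\sigma^2\Psi=\sigma\Psi/(8\kappa)$, while $\mathbb Eq=\sigma\Psi$. Fix an outcome with $q-4\kappa\nu\ge\sigma\Psi/2$. Then
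$$q\ge\sigma\Psi/2>0,\qquad \nu\le\frac q{4\kappa},\qquad q\le2R, \tag{5}$$
where the last bound follows from $q-\nu\le R$.

*Step 3: paths create series classes.* Let $B_D$ be a basis of $D$ in $M_0$. For $y\in X_0$ of color $a$, let $s(y)\subseteq Q_a$ be the set whose sum equals $y$ in $M_0/D$. Put $k=\lceil8\kappa(L+1)\rceil$. A *good path* consists of $k$ edges of $X_0$ with distinct colors, and avoids the ends of all edges in $B_D\cup Q$. For a good path $\Pi$, let $s(\Pi)$ be the disjoint union of the sets $s(y)$, $y\in\Pi$.

Suppose that we have vertex-disjoint good paths $\Pi_1,\dots,\Pi_l$, where $0\le l\le q/(4\kappa)$. The *type* of $e\in Q$ is the set of indices $i$ with $e\in s(\Pi_i)$.

Let $U$ be the set of interior vertices of the paths, and restrict $M_U$ to $B_D\cup Q\cup\bigcup_i\Pi_i$. By (∗), every cycle of this restriction contains each path entirely or not at all. Its nullity is therefore at most $\nu+l$. Moreover, each $\Pi_i\cup s(\Pi_i)$ extends to a cycle by elements of $B_D$. So distinct nonempty types give distinct series classes. By thinness,
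$$\text{there are at most }\kappa(\nu+l)\le q/2\text{ nonempty types.} \tag{6}$$

Add to $Q$ a set of $q$ dummy elements of empty type. We assign to each $e\in Q$ a partner $e^+$ of the same type. For a nonempty type, $e^+$ is the successor of $e$ in a cyclic order of the elements of that type. For the empty type, $e^+$ is a dummy used only for $e$. The map $e\mapsto e^+$ is injective.

Call $y\in X_0$ *useful* if it has a *witness* $e\in s(y)$ with $e^+\notin s(y)$. If $y$ is not useful, then $s(y)$ is a union of classes of nonempty type. By (6), removing the useful edges from $X$ therefore lowers $\Psi$ by at least $q/2$. By (4) and (5), there are at least $|Y|/(256\kappa L^2)$ useful edges.

Discard the useful edges that share a vertex with $B_D$, with $Q$, or with one of the paths. By (3) and (5), there are at most $(k+7)R\delta=O(L^{-3}|Y|)$ of them.

Fix a witness $e$ for each remaining edge $y$, and switch each color on independently with probability $1/2$. Keep $y$ if its color is on and $e^+$ is a dummy, has the color of $y$, or has a color that is off. Each edge is kept with probability at least $1/4$. So for some outcome, $\Omega(L^{-2}|Y|)$ edges are kept. By (3) this is more than $2k|V(G)|$.

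The kept edges thus contain a subgraph of minimum degree at least $2k$. Since the coloring is proper, a greedy walk in this subgraph gives a good path $\Pi_{l+1}$, disjoint from the earlier paths. Its $k$ witnesses are distinct and lie in $s(\Pi_{l+1})$. Their partners are distinct and, by the rule for keeping edges, lie outside $s(\Pi_{l+1})$.

*Step 4: counting.* Consider the product of $|K|!$ over all type classes $K$, dummies included. If $K$ contains $j$ of the new witnesses, the new path splits it into two pieces of size at least $j$ each. This divides the product by at least $\binom{2j}j\ge2^j$. So every new path divides the product by at least $2^k$.

The product starts at $(2q)!\le2^{2q(L+1)}$, and Step 3 supplies more than $q/(4\kappa)$ paths. The product therefore drops below $1$, which is impossible. $\square$

### 5.3 Finding the circuit

*Proof of Lemma 4.2.* Let $C$ be large, and suppose that $M$ is a counterexample. Then $M$ is simple. By Lemma 5.2 we may pass to a $\kappa$-thin restriction, with ground set $E$ and rank $r\geq 1$, such that $|E|\ge L^Cr/(m+1)$.

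*Step 1: a basis of small cocycles.* We use the low-crossing spanning tree construction of Welzl [17], with growth rates read as shatter functions as in [5]. Fix a basis $B=\{b_1,\dots,b_r\}$. Let $\phi_i$ be the cocycle of the elements whose $b_i$-coordinate is $1$, and let $\phi_0=\emptyset$. We claim that among any $j\ge2$ of these sets, some two differ in only $O(L|E|/j)$ elements outside $B$.

This is trivial for $j\le2\kappa+2$. Otherwise draw $t=\lfloor(j-2)/\kappa\rfloor$ elements of $E\setminus B$, independently and uniformly. Together with $B$ they form a restriction of nullity at most $t$. Distinct nonempty traces of the $\phi_i$ on the sample give distinct series classes of this restriction. So there are at most $\kappa t+1<j$ traces. If all pairs differed in more than $3L|E|/t$ elements outside $B$, a union bound would give a sample with $j$ distinct traces. This proves the claim.

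Starting from $\phi_0,\dots,\phi_r$, repeatedly record the sum of such a pair and discard one of its two members. The recorded pairs form a spanning tree, so the $r$ sums form a basis of the cocycle space. Call them *stars*. Each star contains at most two elements of $B$, and their total size outside $B$ is $O(L^2|E|)$. Hence there is a set $E_1\subseteq E\setminus B$ with $|E_1|\ge|E|/2$ whose elements each lie in at most $g=O(L^2)$ stars.

For a star $u$, let $X_u=u\cap E_1$. From now on we ignore stars with $X_u=\emptyset$. With $\Delta$ from Lemma 5.3, put
$$\Gamma(u)=\{v:|X_u\cap X_v|\ge|X_u|/\Delta\}.$$
Then $u\in\Gamma(u)$ and $|\Gamma(u)|\le g\Delta$. Call $y\in E_1$ *branching* if it lies in three stars $a,b,c$ with
$$|X_a|\ge|X_b|\ge|X_c|,\qquad a,b\notin\Gamma(c),\qquad a\notin\Gamma(b).$$

*Step 2: fewer than $|E|/4$ elements are branching.* Suppose otherwise, and fix such a triple for each branching element. There are powers of two $\beta\ge\gamma$ and a set $Y_0$ of $\Omega(|E|/L^2)$ branching elements whose triples satisfy $|X_b|\in[\beta,2\beta)$ and $|X_c|\in[\gamma,2\gamma)$. Since $1\le|X_b\cap X_c|<2\gamma/\Delta$, we have $\gamma>\Delta/2$.

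Put $p=1/(6g)$. Independently give each star $u$ at most one of the following roles:

- role $\mathcal A$ with probability $p$, if $|X_u|\ge\beta$;
- role $\mathcal B$ with probability $p$, if $|X_u|\in[\beta,2\beta)$;
- role $\mathcal C$ with probability $p\gamma/\beta$, if $|X_u|\in[\gamma,2\gamma)$.

Since $\sum_u|X_u|\le g|E|$, the expected number of stars with a role is at most $|E|/(2\beta)$.

Mark each element of $Y_0$ independently with probability $\pi=\Delta/(100\gamma)$. Call $y$ *selected* if it is marked, its stars $a,b,c$ have the roles $\mathcal A,\mathcal B,\mathcal C$ respectively, and no other star containing it has a role. This happens with probability at least $p^3\Delta/(200\beta)$.

Condition on $y$ being selected. Any other element is then selected with probability at most $\pi$. If it lies outside $X_c$, the probability is at most $\pi\gamma/\beta$, because a star other than $c$ must have role $\mathcal C$. We also have
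$$|X_a\cap X_c|,\ |X_b\cap X_c|<2\gamma/\Delta,\qquad |X_a\cap X_b|<2\beta/\Delta .$$
So the expected number of other selected elements that lie in two of $a,b,c$ is at most $6\gamma\pi/\Delta=0.06$. The expected number in $X_b\cup X_c$ is at most $4\gamma\pi=\Delta/25$. With probability at least $1/2$, the first number is zero and the second is at most $\Delta/2$.

Let $Y$ be the set of selected elements for which both events hold. Then $\mathbb E|Y|=\Omega(\Delta|E|/(\beta L^8))$.

Contract the elements of $B$ that lie in no star with a role, and restrict to $Y$. The rank $r'$ of this minor is at most twice the number of stars with a role, so $\mathbb Er'\le|E|/\beta$. Hence some outcome satisfies $L^9|Y|>\Delta r'$. The stars with the three roles induce transversal partitions of $Y$ into cocycles of the minor. The parts with roles $\mathcal B$ and $\mathcal C$ have size at most $\Delta$. This contradicts Lemma 5.3.

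*Step 3: the remaining elements form a dense graph.* At least $|E|/4$ elements of $E_1$ are not branching. Let $y$ be one of them, and let $\Sigma(y)\neq\emptyset$ be the set of stars containing it.

Every nonempty $\Sigma\subseteq\Sigma(y)$ has members $u,v$ with $\Sigma\subseteq\Gamma(u)\cup\Gamma(v)$. Indeed, take $u\in\Sigma$ with $|X_u|$ smallest. Then take $v\in\Sigma\setminus\Gamma(u)$ with $|X_v|$ smallest, or $v=u$ if there is none. A star left uncovered would make $y$ branching.

Choose such $u,v$ for $\Sigma(y)$. If $\Sigma(y)\cap\Gamma(u)\cap\Gamma(v)$ is empty, put $U=\emptyset$. Otherwise cover this set by $U=\Gamma(z)\cup\Gamma(z')$, for two of its members $z,z'$. Then $\Sigma(y)$ is the disjoint union of
$$\Sigma_1(y)=\Sigma(y)\cap(\Gamma(u)\cup U)\quad\text{and}\quad\Sigma_2(y)=\Sigma(y)\cap(\Gamma(v)\setminus U).$$

Since $z,z'\in\Gamma(u)\cap\Gamma(v)$, each of the sets $\Gamma(u)\cup U$ and $\Gamma(v)\setminus U$ has at most $r(1+(g\Delta)^2)$ possible values. Each consists of at most $3g\Delta$ stars. Membership in $j$ given stars depends on at most $2j$ coordinates. By (F3), applied after contracting the other elements of $B$, at most $(2j+1)^d$ membership patterns occur. So $\Sigma_1$ and $\Sigma_2$ each take at most $rL^{O(1)}$ values, where the exponent does not depend on $C$.

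Form the bipartite multigraph that has these values as vertices and an edge $\Sigma_1(y)\Sigma_2(y)$ for each non-branching $y$. If $C$ is large enough, it has at least twice as many edges as vertices. It then has a subgraph of minimum degree at least $3$, and breadth-first search finds a cycle of length at most $2L+2\le3L$.

The elements on this cycle meet every star evenly. Since the stars span the cocycle space, these elements form a nonempty cycle of $M$. So $M$ has a circuit of size at most $3L$, a contradiction. This proves Lemma 4.2 and completes the proof of Theorem 4.1. $\square$

## 6 Conclusion

We have shown that $H_{n/2}$ is, up to $o(1)$, the price of stability of design games on binary matroids, and that it falls to $O((\log\log n)^2)$ in every proper minor-closed class.

Kawase and Makino [10] constructed graphs in which potential minimizers cost $\Omega(\sqrt{\log\log n})$ times the optimum. So the potential-optimal price of anarchy is $(\log\log n)^{\Theta(1)}$ in every proper minor-closed class of binary matroids that contains the graphic ones. We have not determined the exponent, and we do not know whether it depends on the class. It is also natural to ask whether a similar dichotomy holds over every prime field.
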